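\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\PT}{\mathcal{P}^{T}}

\begin{document}

\title{The Exact Privacy of a Two-user First-Come-First-Serve Scheduler with Bernoulli Arrivals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the timing side channel in a slotted first-come-first-serve (FCFS) scheduler that serves unit-size jobs from an attacker and from a Bernoulli user of rate $\lambda$, with the attacker's job going first in a tie. Privacy is the equivocation of the user's job counts over clock periods of $T$ slots. Gong, Kiyavash and Venkitasubramaniam showed that it vanishes when $T>1/(1-\lambda)$ and the attacker's rate approaches $1-\lambda$. We determine it for every $T$, every $\lambda$ and every attack rate $\omega\le1-\lambda$, against all adaptive attacks. The largest leakage is exactly $\gamma\omega$ per slot, where $\gamma$ is an explicit combination of two binomial entropies, and a fixed schedule of probes attains it. For $T>1/(1-\lambda)$, an adaptive attack attains it with a mean queue length bounded uniformly in $\omega$, which non-adaptive attacks cannot do. The formula also shows that accumulate-and-serve, with the user's batch served first and an interval that is a large enough multiple of $T$, is less private than FCFS below an explicit attack rate.
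\end{abstract}

\section{Introduction}

\IEEEPARstart{T}{wo} parties that share a server can sense each other through their waiting times. This creates a timing side channel: an attacker submits jobs of his own, records when they finish, and infers the workload of a user who never meant to tell him anything. The round trip times of pings sent through a home router, for example, follow the traffic of the household closely enough to identify the websites being visited~\cite{gong12}.

Gong, Kiyavash and Venkitasubramaniam~\cite{source} modeled this channel by a discrete-time scheduler with unit-size jobs and a Bernoulli user of rate $\lambda$. They measured privacy by the equivocation of the number of user jobs in each clock period of $T$ slots. Their main theorem says that the first-come-first-serve (FCFS) policy has zero privacy. The attack behind it places a job on every clock tick, which requires $T>1/(1-\lambda)$. It also drives the total load to one, so that the queue becomes arbitrarily long.

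The theorem does not say how much an attacker can learn at a lower rate, or when the clock is too fast for him to probe every tick, or whether he has to congest the server. This paper answers the first two questions with a single formula, and answers the third in the range $T>1/(1-\lambda)$.

\subsection{Related Work}

The closest result is due to Gong and Kiyavash~\cite[Theorem~4.3]{gk}. They found the leakage of FCFS for $T=1$ when the attacker may use all of the spare rate $1-\lambda$. Their converse treats each probe as an exact sample of the user's counting process. At a small attack rate $\omega$ this gives a bound of order $\omega\log(1/\omega)$, whereas the true leakage turns out to be linear in $\omega$. Rate-limited attackers were studied for Bernoulli probing in~\cite{gong11}, and by Shintre, Gligor and Barros~\cite{shintre}, who reduced the search for a best non-adaptive strategy to linear programming.

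Kadloor, Kiyavash and Venkitasubramaniam~\cite{kadloor} used a mean-square error metric and allowed arbitrarily small attack jobs. In that model FCFS reveals everything at any positive attack rate. Ghassami and Kiyavash~\cite{ghassami} computed the capacity of the covert channel that arises when the users of an FCFS scheduler cooperate.

Our attacks combine known ingredients. Probes on clock ticks, supported by filler jobs, come from~\cite{source}. Sampling with two adjacent gap lengths, and issuing a job as soon as the previous one leaves, come from~\cite{gk}. The main new step is the converse. It has to account for adaptive probes placed between ticks, and for the information lost when the queue runs empty.

We work throughout in the model of~\cite{source}. Let $h(j)$ be the entropy of the binomial distribution $B(j,\lambda)$, and let $g$ interpolate $h$ linearly between the points $0,T,2T,\dots$. We prove the following.
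\begin{itemize}
\item For all $T\ge1$, $0<\lambda<1$ and $0\le\omega\le1-\lambda$, the privacy of FCFS against adaptive attackers of rate at most $\omega$ is
\[
\PT(\omega)=h(T)-\omega T\,g\Big(\frac1{1-\lambda}\Big)
\]
(Theorem~\ref{thm:main}). At $\omega=1-\lambda$ this contains both the main theorem of~\cite{source} and the formula of~\cite{gk}. The converse holds at every finite horizon, with no error term.
\item Feedback does not increase the leakage rate, but it reduces congestion. For $T>1/(1-\lambda)$, an adaptive attacker of rate $1-\lambda$ recovers every count without error while the mean queue length stays bounded. A non-adaptive attacker needs a mean queue length of order at least $1/\epsilon$ to learn all but a fraction $\epsilon$ of the entropy (Theorem~\ref{thm:queue}).
\item The accumulate-and-serve countermeasure of~\cite{source,kadloor} can leak more than FCFS. When the user's batch is served first, and the accumulate interval is a multiple of $T$ exceeding both $T$ and $1/(1-\lambda)$, we find the exact attack rate at which the two policies change places (Theorem~\ref{thm:acc}).
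\end{itemize}

Section~\ref{sec:problem} sets up the model and the metric. Section~\ref{sec:fcfs} analyzes FCFS, Section~\ref{sec:acc} compares it with accumulate-and-serve, and Section~\ref{sec:con} concludes. Two lemmas on binomial entropies are proved in the Appendix.

\section{Problem Formulation}
\label{sec:problem}

We write $\mathbf A^m$ for $(A_1,\dots,A_m)$ and $(x)_+$ for $\max\{x,0\}$. Constants in $O(\cdot)$ may depend on $\lambda$ and $T$.

\subsection{System Model}

In each slot $t=0,1,\dots$ the user issues $\delta_t$ jobs, where the $\delta_t$ are i.i.d.\ Bernoulli$(\lambda)$ and $0<\lambda<1$. Put $\mu=1-\lambda$. It is convenient to count the user's \emph{vacancies},
\[
\xi_t=1-\delta_t,\qquad S(a,b)=\sum_{a\le t<b}\xi_t,
\]
and to write $\xi^{<a}=(\xi_0,\dots,\xi_{a-1})$. The multiples of the integer $T\ge1$ are called \emph{ticks}. The user's job pattern is
\[
X_k=T-S\big((k-1)T,kT\big),\qquad k=1,2,\dots.
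\]

The attacker issues $\eta_t\in\{0,1\}$ jobs in slot $t$, and $J(a,b)=\sum_{a\le t<b}\eta_t$. His $i$th job arrives at time $A_i$ and departs at time $D_i$. Every job needs one slot of service, and the buffer is unlimited and initially empty. As in~\cite{source}, the attacker's job goes first when two jobs arrive in the same slot. Under FCFS, the queue length $q(t)$ just before the arrivals of slot $t$ satisfies
\begin{equation}
q(t+1)=\big(q(t)+\eta_t-\xi_t\big)_+,\qquad D_i=A_i+q(A_i)+1.
\label{eq:queue}
\end{equation}

Call slot $t$ \emph{exposed} if $q(t)+\eta_t\ge1$, and let $B_t$ be the indicator of this event. Then $q(t+1)=q(t)+\eta_t-B_t\xi_t$. The number of slots of $[a,b)$ in which the server idles is $U(a,b)=\sum_{a\le t<b}(1-B_t)\xi_t$, and
\begin{equation}
q(b)=q(a)+J(a,b)-S(a,b)+U(a,b).
\label{eq:balance}
\end{equation}

\begin{definition}
An \emph{attack} chooses each $\eta_t$ as a function of a random seed, independent of the user's arrivals, and of those departure times $D_i$ that are at most $t$. It is \emph{non-adaptive} if it uses the seed only.
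\end{definition}

\subsection{Privacy Metric}

Let $m_n$ be the number of attack jobs with $A_i\le nT$. The attacker's observation is $V_n=(\mathbf A^{m_n},\mathbf D^{m_n})$.

\begin{definition}
An attack has \emph{rate at most $\omega$} if $\limsup_n\E[m_n]/(nT)\le\omega$. Its \emph{equivocation rate} is $\liminf_n H(\X^n|V_n)/n$. For $0\le\omega\le\mu$, the \emph{privacy} $\PT(\omega)$ is the infimum of the equivocation rate over all attacks of rate at most $\omega$.
\end{definition}

The metric $\PT$ of~\cite{source} is the corresponding infimum over attacks whose long-run rate is below $\mu$. We recover it in Corollary~\ref{cor:zero}.

Recall that $h(j)$ is the entropy of $B(j,\lambda)$, and hence also of $B(j,\mu)$. In particular $h(0)=0$ and $H(X_k)=h(T)$. Let $d(j)=h(j)-h(j-1)$.

\begin{lemma}
\label{lem:h}
The sequence $d(1),d(2),\dots$ is positive, strictly decreasing and convex.
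\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:h}.
\end{IEEEproof}

It follows that the function $g$ on $[0,\infty)$, which agrees with $h$ at multiples of $T$ and is linear in between, is concave and strictly increasing. Define
\[
\kappa=\Big\lceil\frac1{\mu T}\Big\rceil-1,\qquad
\beta=\frac{h((\kappa+1)T)-h(\kappa T)}{T},\qquad
\alpha=h(\kappa T)-\beta\kappa T.
\]
By concavity,
\begin{equation}
g(x)\le\alpha+\beta x\quad\text{for }x\ge0,\qquad\text{with equality on }[\kappa T,(\kappa+1)T].
\label{eq:line}
\end{equation}
This interval contains $1/\mu$. We set
\begin{equation}
\gamma=g(1/\mu)=\alpha+\beta/\mu.
\label{eq:gamma}
\end{equation}
If $\mu T\ge1$, then $\kappa=0$, $\alpha=0$ and $\gamma=h(T)/(\mu T)$.

\section{Information Leakage in the FCFS Scheduler}
\label{sec:fcfs}

We first give an attack that gains information $\gamma$ per job. We then show that no attack gains more.

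\subsection{Attack Strategy}
\label{sec:strategy}

Fix $0\le\omega\le\mu$. Divide time into consecutive frames, the $r$th of which has $r$ clock periods. The first $\lfloor r\omega/\mu\rfloor$ periods of frame $r$ are \emph{active} and form a \emph{burst}. The attacker is silent in the other periods. The first $n$ periods contain $O(\sqrt n)$ complete frames, each of length $O(\sqrt n)$. These frames cover all but $O(\sqrt n)$ of the $n$ periods and contain $n\omega/\mu+O(\sqrt n)$ active ones.

In period $j=0,1,\dots$ of a burst, the attacker issues
\begin{equation}
\lceil(j+1)\mu T\rceil-\lceil j\mu T\rceil
\label{eq:attack}
\end{equation}
jobs in consecutive slots, starting at the tick. This number is $\lfloor\mu T\rfloor$ or $\lceil\mu T\rceil$, so it is at most $T$. A burst of $K$ periods uses $\lceil K\mu T\rceil$ jobs. Hence $m_n=\omega nT+O(\sqrt n)$.

\subsection{An Upper Bound on Privacy}

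\begin{lemma}
\label{lem:ach}
The attack of Section~\ref{sec:strategy} satisfies $I(\X^n;V_n)\ge\gamma\omega nT-o(n)$.
\end{lemma}
\begin{IEEEproof}
Call the interval between two consecutive probed ticks of the same burst a \emph{window}. Consider the windows in the complete frames among the first $n$ periods. For the $j$th window $[a,b)$, put $S_j=S(a,b)$ and $U_j=U(a,b)$. The $S_j$ are independent and are functions of $\X^n$.

If $\mu T\ge1$, every active period has a probe on its first slot, so all windows have length $T$. If $\mu T<1$, the probed periods of a burst are those numbered $\lfloor i/(\mu T)\rfloor$, $i=0,1,\dots$, and each receives one job. All windows then have length $\kappa T$ or $(\kappa+1)T$, and a burst of $K$ periods has $K\mu T+O(1)$ of them. In both cases the windows cover all but $O(1)$ slots of the burst. By~\eqref{eq:line}, and since $\alpha=0$ in the first case, their entropies add up to $\alpha K\mu T+\beta KT+O(1)=\gamma\mu KT+O(1)$. Summing over bursts,
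\begin{equation}
H\big((S_j)_j\big)=\gamma\omega nT+O(\sqrt n).
\label{eq:HS}
\end{equation}

Next we bound the idle time in a burst $[t_0,t_0+L)$. Throughout the burst, $J(t_0,t)\ge\mu(t-t_0)-T$. If $t-1$ is its last idle slot, then $q(t)=0$, and~\eqref{eq:balance} gives
\[
U(t_0,t_0+L)=U(t_0,t)\le S(t_0,t)-\mu(t-t_0)+T.
\]
Doob's $L^2$ inequality now yields $\E\,U(t_0,t_0+L)\le2\sqrt{\lambda\mu L}+T$. Therefore $\sum_j\E U_j=O(n^{3/4})$.

By~\eqref{eq:queue} and~\eqref{eq:balance}, $V_n$ determines every difference $S_j-U_j$. Let $\psi(x)=(1+x)\log(1+x)-x\log x$, the largest entropy of a nonnegative integer variable with mean $x$. Then
\[
H\big((S_j)_j\,\big|\,V_n\big)\le\sum_jH(U_j)\le\sum_j\psi(\E U_j)
\overset{(a)}{\le}n\,\psi\Big(\frac1n\sum_j\E U_j\Big)=o(n),
\]
where $(a)$ holds because $\psi$ is concave, $\psi(0)=0$, and there are at most $n$ windows. Together with~\eqref{eq:HS} and $I(\X^n;V_n)\ge I((S_j)_j;V_n)$, this proves the lemma.
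\end{IEEEproof}

\subsection{A Lower Bound on Privacy}

Our goal is the inequality
\begin{equation}
I(\X^n;V_n)\le\gamma\,\E[m_n].
\label{eq:converse}
\end{equation}
The seed is independent of the user, so conditioning on it can only increase $I(\X^n;V_n)$ and decrease $H(\X^n|V_n)$. The bounds below are linear in expectations and can be averaged over the seed. In their proofs we therefore take the attack to be deterministic.

\begin{lemma}
\label{lem:exposed}
For every $T$ and every attack,
\begin{equation}
H(\X^n|V_n)\ge\frac{h(T)}{T}\,\E\sum_{t<nT}(1-B_t).
\label{eq:exposed}
\end{equation}
Consequently \eqref{eq:converse} holds when $\mu T\ge1$.
\end{lemma}
\begin{IEEEproof}
Let $G=(B_t\xi_t)_{t<nT}$. By induction, the first $t$ entries of $G$ determine $q(s)$, $\eta_s$ and $B_s$ for all $s\le t$. So $G$ determines $V_n$ and the set of exposed slots. The same induction shows that $G$ takes a given possible value if and only if $\xi$ agrees with that value on the slots which the value marks as exposed. Given $G$, the other $\xi_t$ are thus still i.i.d.\ Bernoulli$(\mu)$. If period $k$ has $N_k$ unexposed slots, then
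\[
H(\X^n|V_n)\ge H(\X^n|G)=\E\sum_{k=1}^nh(N_k)\ge\frac{h(T)}T\,\E\sum_{k=1}^nN_k
\]
by the concavity of $h$. This is~\eqref{eq:exposed}.

Since $B_t$ is independent of $\xi_t$,
\[
\mu\,\E\sum_{t<nT}B_t=\E\sum_{t<nT}B_t\xi_t=\E\big[J(0,nT)-q(nT)\big]\le\E[m_n].
\]
Hence $I(\X^n;V_n)\le h(T)\E[m_n]/(\mu T)$, which is~\eqref{eq:converse} when $\mu T\ge1$.
\end{IEEEproof}

When $\mu T<1$, revealing all exposed slots gives away too much, and we examine the probes one at a time. Write $\X=\X^{n+1}$, so that the period starting at $nT$ is included. For integers $0\le a\le b\le nT$, let
\[
F(a,b)=I\big(\X;S(a,b)\,\big|\,\xi^{<a}\big).
\]
Write $b=u+s$, where $u$ is a tick and $0\le s<T$. Then
\begin{equation}
F(a,b)=
\begin{cases}
h(u+T-a)-h(T-s),&a\ge u,\\
h(b-a)-h(s)+h(T)-h(T-s),&a\le u,
\end{cases}
\label{eq:F}
\end{equation}
and the same value is obtained for each fixed realization of $\xi^{<a}$. Indeed, in the first case $\X$ matters only through $S(a,u+T)$. In the second case $\X$ and $\xi^{<a}$ determine $S(a,u)$, so the remaining uncertainty about $S(a,b)$ is
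\[
H\big(S(u,b)\,\big|\,S(u,u+T)\big)=h(s)+h(T-s)-h(T).
\]

Consecutive probes at $a$ and $b$ do not always reveal $S(a,b)$. By~\eqref{eq:queue} they reveal $\min\{S(a,b),q(a)+1\}$, since vacancies leave no trace once the queue is empty. The next lemma quantifies the loss.

\begin{lemma}
\label{lem:trunc}
Fix $0\le a\le b\le nT$ and an integer $c\ge1$, and condition on any value of $\xi^{<a}$. Let $Y=\min\{S(a,b),c\}$. Let $\sigma$ be the first $t\in[a,b]$ with $S(a,t)=c$, or $\sigma=b$ if there is none. Then
\[
I(\X;Y)\le F(a,b)-\E F(\sigma,b),\qquad \E Y=\mu\,\E[\sigma-a].
\]
\end{lemma}
\begin{IEEEproof}
We have $Y=S(a,\sigma)$ and $\sigma$ is a bounded stopping time, so the second claim is Wald's identity. Write $S=S(a,b)$. Since $Y$ is a function of $S$, the first claim is equivalent to
\begin{equation}
I(\X;S|Y)\ge\E F(\sigma,b).
\label{eq:resid}
\end{equation}

Suppose first that $a\ge u$, and let $W=S(a,u+T)$. Given $(Y,\sigma)$, the variable $W-Y$ is $B(u+T-\sigma,\mu)$. Hence
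\[
I(\X;Y)=I(W;Y)\le H(W)-H(W|Y,\sigma)=h(u+T-a)-\E\,h(u+T-\sigma).
\]
By~\eqref{eq:F} the right side equals $F(a,b)-\E F(\sigma,b)$.

Now suppose that $a<u$. Let $G$ be the stopped sequence $(\xi_t:a\le t<\min\{\sigma,u\})$, which is a function of the slots before $u$. Given $\X$, the count $S(a,u)$ is fixed, so $(S,Y)$ is a function of the slots in $[u,b)$. Different clock periods remain independent given $\X$. Thus $G$ is conditionally independent of $(S,Y)$ given $\X$, and
\[
I(\X;S|Y)=H(S|Y)-H(S|\X,Y,G)\ge I(\X;S|Y,G).
\]
Fix a value of $G$. The slots that follow it are i.i.d., and there are two possibilities.
\begin{itemize}
\item $G$ contains $c$ vacancies. Then $\sigma$ is fixed, $Y=c$ and $S=c+S(\sigma,b)$. The conditional information equals $F(\sigma,b)$.
\item $G$ covers $[a,u)$ and contains $y<c$ vacancies. Then $S=y+S(u,b)$ and $Y=y+\min\{S(u,b),c-y\}$. Apply the case already proved, in the form~\eqref{eq:resid}, with $(u,c-y)$ in place of $(a,c)$. The conditional information is at least $\E[F(\sigma,b)|G]$.
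\end{itemize}
Averaging over $G$ proves~\eqref{eq:resid}.
\end{IEEEproof}

A probe between two ticks moves information from one probing interval to the next. We keep track of it with the potential
\begin{equation}
\varphi(t)=f\big(T\lceil t/T\rceil-t\big),\qquad\text{where } f(x)=h(x)-\frac xT\,h(T)\text{ for }x=0,\dots,T.
\label{eq:phi}
\end{equation}

\begin{lemma}
\label{lem:potential}
Suppose $\mu T<1$. Then $0\le\varphi\le\alpha$, and for all integers $0\le a\le t\le b\le nT$,
\begin{equation}
F(a,b)-F(t,b)\le\alpha+\beta(t-a)+\varphi(a)-\varphi(b).
\label{eq:potential}
\end{equation}
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:potential}.
\end{IEEEproof}

\begin{lemma}
\label{lem:fine}
If $\mu T<1$, then \eqref{eq:converse} holds for every attack.
\end{lemma}
\begin{IEEEproof}
Write $m=m_n$. For a deterministic attack $A_1$ is a constant, and $q(A_1)=0$. We may assume $A_1\le nT$, since otherwise $V_n$ is empty. Define
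\[
Y_i=q(A_i)+1-q(A_{i+1})=\min\{S(A_i,A_{i+1}),\,q(A_i)+1\}\quad\text{for }i<m,
\]
and $Y_i=0$ for $i\ge m$. These variables telescope:
\begin{equation}
\sum_iY_i=m-1-q(A_m)\le m.
\label{eq:sumY}
\end{equation}

Until he issues job $i+1$, the attacker receives feedback only from jobs $1,\dots,i$. By induction, therefore, $\mathbf Y^{i-1}$ determines whether $i\le m$, and in that case it determines $q(A_1),\dots,q(A_i)$ and $A_1,\dots,A_{i+1}$. (We put $A_{i+1}=\infty$ if no further job is issued.) In particular $\mathbf Y^{i-1}$ determines whether $i<m$, and $\mathbf Y^{nT}$ determines $V_n$.

Fix a possible event $\mathcal Y=\{\mathbf Y^{i-1}=\mathbf y\}$ on which $i<m$. It fixes $a=A_i$, $b=A_{i+1}$ and $c=q(A_i)+1$, and it depends only on $\xi^{<a}$. With $\sigma$ as in Lemma~\ref{lem:trunc},
\begin{align*}
I(\X;Y_i|\mathcal Y)
&\overset{(a)}{\le}I(\X;Y_i\,|\,\xi^{<a},\mathcal Y)\\
&\overset{(b)}{\le}\E\big[F(a,b)-F(\sigma,b)\,\big|\,\mathcal Y\big]\\
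&\overset{(c)}{\le}\alpha+\frac\beta\mu\,\E[Y_i|\mathcal Y]+\varphi(a)-\varphi(b).
\end{align*}
Here $(a)$ holds because $Y_i$ is independent of $\xi^{<a}$ given $\mathcal Y$. Step $(b)$ is the first claim of Lemma~\ref{lem:trunc}. Step $(c)$ uses~\eqref{eq:potential} with $t=\sigma$, followed by the second claim of Lemma~\ref{lem:trunc}.

Histories with $i\ge m$ contribute nothing. The chain rule gives
\begin{align*}
I(\X^n;V_n)\le I(\X;\mathbf Y^{nT})
&\le\E\Big[\alpha(m-1)+\frac\beta\mu\sum_iY_i+\varphi(A_1)-\varphi(A_m)\Big]\\
&\overset{(d)}{\le}\Big(\alpha+\frac\beta\mu\Big)\E[m]=\gamma\,\E[m],
\end{align*}
where $(d)$ uses~\eqref{eq:sumY} and $0\le\varphi\le\alpha$.
\end{IEEEproof}

\subsection{FCFS Privacy Is Linear in the Attack Rate}

The two bounds meet, which gives the main theorem.

\begin{theorem}
\label{thm:main}
Consider the FCFS scheduler of Section~\ref{sec:problem}, with any $0<\lambda<1$ and $T\ge1$, and let $\gamma=g(1/(1-\lambda))$. Every attack satisfies
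\[
I(\X^n;V_n)\le\gamma\,\E[m_n]\qquad\text{for all }n\ge1.
\]
For every $0\le\omega\le1-\lambda$,
\begin{equation}
\PT(\omega)=h(T)-\gamma\,\omega T,
\label{eq:main}
\end{equation}
and this value is attained by a deterministic non-adaptive attack.
\end{theorem}
\begin{IEEEproof}
The first claim follows from Lemmas~\ref{lem:exposed} and~\ref{lem:fine}. Since $H(\X^n)=nh(T)$, it implies $\PT(\omega)\ge h(T)-\gamma\omega T$. By Lemma~\ref{lem:ach} and the first claim, $H(\X^n|V_n)/n$ converges to this value under the attack of Section~\ref{sec:strategy}.
\end{IEEEproof}

For $T\ge1/(1-\lambda)$ the formula reads
\begin{equation}
\PT(\omega)=\Big(1-\frac{\omega}{1-\lambda}\Big)h(T).
\label{eq:coarse}
\end{equation}
The fraction of the user's entropy that leaks is then the fraction of the spare rate that the attacker is allowed to use.

\begin{corollary}
\label{cor:zero}
The privacy of FCFS in the sense of~\cite{source} is $\PT=h(T)-\mu T\,g(1/\mu)$. It is zero if and only if $T\ge1/(1-\lambda)$.
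\end{corollary}
\begin{IEEEproof}
By bounded convergence, an attack whose long-run rate is below $\mu$ has rate at most $\mu$ in our sense. So $\PT\ge\PT(\mu)$. The attack of Section~\ref{sec:strategy} with $\omega\uparrow\mu$ gives the reverse inequality. By Lemma~\ref{lem:h}, $g(x)/x$ equals $h(T)/T$ on $(0,T]$ and is strictly decreasing on $[T,\infty)$. Taking $x=1/\mu$ proves the second claim.
\end{IEEEproof}

\begin{remark}
The range of the zero-privacy theorem is printed in~\cite{source} as $T\ge\lfloor1/(1-\lambda)\rfloor$. Corollary~\ref{cor:zero} shows that the floor must be a ceiling. For example, $\lambda=0.6$ and $T=2$ give $\PT=(2h(2)-h(4))/5\approx0.19$ bits.
\end{remark}

\subsection{Feedback Keeps the Queue Short}

By Theorem~\ref{thm:main}, adaptivity does not raise the leakage rate. It does change the congestion that an optimal attack must cause.

\begin{theorem}
\label{thm:queue}
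Consider the FCFS scheduler with $\mu T>1$.
\begin{enumerate}
\item For every $0\le\omega\le\mu$, an adaptive attack of rate at most $\omega$ attains $\PT(\omega)$ and satisfies
\[
\sup_t\E\,q(t)\le C:=T+1+\frac{\lambda\mu T}{2(\mu T-1)}.
\]
For $\omega=\mu$ it recovers every $X_k$ without error, for every arrival sequence of the user.
\item Every non-adaptive attack with equivocation rate at most $\epsilon h(T)$ satisfies
\[
\bar q:=\limsup_{N\to\infty}\frac1N\sum_{t<N}\E\,q(t)\ge(1-o(1))\frac{\lambda}{2\pi\epsilon}\qquad\text{as }\epsilon\to0,
\]
where the $o(1)$ term does not depend on the attack. If its equivocation rate is zero, then $\bar q=\infty$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
\emph{Part 1.} Keep the bursts of Section~\ref{sec:strategy}, but replace~\eqref{eq:attack} by the following rule. In an active period, issue a job at the tick. Issue an \emph{extra} job in any other slot of the period by whose start all earlier attack jobs have departed. The extra jobs follow the nonstop monitoring rule of~\cite{gk}.

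In every active slot an attack job is present or arriving, so the slot is exposed. By~\eqref{eq:balance} with $U=0$, the attacker recovers $X_k$ whenever periods $k$ and $k+1$ are both active. For $\omega=\mu$ this covers every $k$. In general it gives
\[
H(\X^n|V_n)\le\big(n-n\omega/\mu+O(\sqrt n)\big)h(T),
\]
which matches~\eqref{eq:coarse}.

Let $u$ be a tick, and suppose an extra job is issued at $t\in(u,u+T)$. No earlier attack job is present at that time. Since the job issued at $u$ has left, so have all jobs that arrived before slot $u$. Hence $q(t)\le t-u$ and $q(t+1)\le T$. The queue grows only in slots with an attack job. So in every period, active or not,
\begin{align*}
q(t)&\le\max\{T,\,q(u)+1\}\qquad(u\le t\le u+T),\\
q(u+T)&\le\max\{T,\,q(u)+1-S(u,u+T)\}.
\end{align*}
Thus $W_k=(q(kT)-T)_+$ satisfies $W_0=0$ and $W_{k+1}\le(W_k+1-S(kT,kT+T))_+$. It is stochastically dominated by the maximum of a random walk whose steps have mean $-(\mu T-1)$ and variance $\lambda\mu T$. Kingman's bound~\cite{kingman} states that a walk started at zero, with i.i.d.\ steps of mean $-x<0$ and variance $v$, has expected maximum at most $v/(2x)$. This gives $\E\,q(t)\le C$.

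Finally, by~\eqref{eq:balance} a burst of $L$ slots uses at most $\mu L+C$ jobs in expectation. Hence $\E[m_n]\le\omega nT+O(\sqrt n)$.

\emph{Part 2.} We have $\E\,U(0,N)=\mu\,\E\sum_{t<N}(1-B_t)$. By~\eqref{eq:exposed}, there is a sequence of horizons $N\to\infty$ along which $\limsup\E\,U(0,N)/N\le\epsilon\mu$.

Fix $L\ge1$ and let $\Delta(L)=\min_{x\in\mathbb R}\E|S(0,L)-x|$. For a non-adaptive attack, $S(t,t+L)$ is independent of $q(t)+J(t,t+L)$. So~\eqref{eq:balance} gives
\[
\Delta(L)\le\E\big|S(t,t+L)-q(t)-J(t,t+L)\big|\le\E\,q(t+L)+\E\,U(t,t+L).
\]
Average over $0\le t<N-L$ and pass to the limit along the sequence above. Each idle slot is counted at most $L$ times, so
\[
\bar q\ge\Delta(L)-\epsilon\mu L.
\]
By the central limit theorem and uniform integrability, $\Delta(L)\sim\sqrt{2\lambda\mu L/\pi}$. Choosing $L=\lceil\lambda/(2\pi\mu\epsilon^2)\rceil$ proves the bound. For $\epsilon=0$, let $L\to\infty$.
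\end{IEEEproof}

\section{Comparison with the Accumulate-and-Serve Scheduler}
\label{sec:acc}

The accumulate-and-serve policy~\cite{source,kadloor} holds the jobs that arrive in $[(k-1)T_{acc},kT_{acc})$ until time $kT_{acc}$. It then appends them to the service queue in two batches, one for each party, in a fixed order. We consider the order in which the user's batch goes first, as in the example of~\cite{source}. Write $\PT_{acc}(\omega)$ for the privacy of this policy, and keep $\PT(\omega)$ for that of FCFS.

Batching limits the total leakage, but it lets a single job measure a whole interval. Under FCFS, a job is worth at most $\gamma$ on average.

\begin{theorem}
\label{thm:acc}
Suppose that the user's batch is served first, and that $T_{acc}$ is a multiple of $T$ with $T_{acc}>\max\{T,1/\mu\}$. Let
\[
\omega^*=\frac{h(T_{acc})}{\gamma\,T_{acc}}.
\]
Then $1/T_{acc}<\omega^*<\mu$, and
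\[
\PT_{acc}(\omega)<\PT(\omega)\ \text{ for }0<\omega<\omega^*,\qquad
\PT_{acc}(\omega)>\PT(\omega)\ \text{ for }\omega^*<\omega\le\mu.
\]
\end{theorem}
\begin{IEEEproof}
Write $L=T_{acc}$, and let $Z_k$ be the size of the user's $k$th batch. The $Z_k$ are independent functions of the job pattern, each with entropy $h(L)$. As observed in~\cite{source}, the attacker sees the user only through them: $V_n$ is a function of the seed and of $Z_1,\dots,Z_{\lfloor nT/L\rfloor+1}$. Hence
\begin{equation}
\PT_{acc}(\omega)\ge h(T)-T\,h(L)/L.
\label{eq:acclow}
\end{equation}

Let $b_k$ be the backlog in the service queue just before the $k$th batches join it. If the attacker issues exactly one job in interval $k$, it departs at $D=kL+b_k+Z_k+1$, and $b_{k+1}=(D-(k+1)L)_+$. With one job in each of several consecutive intervals, he therefore learns all of their $Z_k$ except possibly the first. Let him use frames of $r=1,2,\dots$ intervals and probe the first $\lfloor r\min\{1,\omega L\}\rfloor$ intervals of frame $r$. This attack has rate $\min\{\omega,1/L\}$ and shows that
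\begin{equation}
\PT_{acc}(\omega)\le h(T)-T\min\{\omega,1/L\}\,h(L).
\label{eq:accup}
\end{equation}

Since $L>1/\mu$, we have $\gamma<g(L)=h(L)$, so $\omega^*>1/L$. Since $L>\max\{T,1/\mu\}$, we have $g(L)/L<\mu\,g(1/\mu)$, so $\omega^*<\mu$. For $0<\omega<\omega^*$ it follows that $\gamma\omega<\min\{\omega,1/L\}h(L)$, and we compare~\eqref{eq:accup} with~\eqref{eq:main}. For $\omega>\omega^*$ we have $\gamma\omega>h(L)/L$, and we compare~\eqref{eq:acclow} with~\eqref{eq:main}.
\end{IEEEproof}

For $\lambda=0.4$, $T=2$ and $T_{acc}=10$, we get $\gamma\approx1.22$ bits and $\omega^*\approx0.22$. The best attack of rate $0.1$ learns about $0.12$ bits per slot under FCFS, and about $0.27$ bits per slot under accumulate-and-serve.

\section{Conclusion}
\label{sec:con}

For a Bernoulli user and unit-size jobs, the privacy of the FCFS scheduler decreases linearly in the attack rate on $[0,1-\lambda]$, with an explicit slope for every clock period. A rate limit therefore gives an exact privacy guarantee, also against adaptive attackers. A bounded mean queue length is no sign of safety, since for $T>1/(1-\lambda)$ it is compatible with complete recovery of the job pattern. Our converse relies on independent arrivals, equal job sizes and the tie-breaking rule of~\cite{source}. We have not determined the privacy for arrivals with memory, or the least congestion that an optimal attack must cause when $T\le1/(1-\lambda)$.

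\appendices

\section{Proof of Lemma~\ref{lem:h}}
\label{app:h}

We use an integral representation of the logarithm, a standard device for binomial and Poisson entropies~\cite{knessl,adell}. The Poisson counterpart of the lemma appears in~\cite{adell}. In this proof entropies are in nats.

Let $N_j$ be the number of user jobs in the first $j$ slots. Then $h(j)=jh(1)-\E\ln\binom j{N_j}$. The ratio $\binom j{N_j}/\binom{j-1}{N_{j-1}}$ equals $j/(1+N_{j-1})$ if the last slot has a job, and $j/(j-N_{j-1})$ otherwise. Hence
\[
d(j)=h(1)+\lambda e_\lambda(j)+\mu e_\mu(j),\qquad
e_p(j)=\E\ln\frac{1+R}{j},\quad R\sim B(j-1,p).
\]
Put $\Lambda(w)=-\ln(1-w)$. Frullani's integral gives, for $x,y\ge1$,
\[
\ln\frac xy=\int_0^1\big[(1-w)^{y-1}-(1-w)^{x-1}\big]\frac{dw}{\Lambda(w)}.
\]
Since $\E(1-w)^R=(1-pw)^{j-1}$, we obtain
\[
e_p(j)=\int_0^1\big[(1-w)^{j-1}-(1-pw)^{j-1}\big]\frac{dw}{\Lambda(w)}.
\]
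Write $\nabla e(j)=e(j)-e(j+1)$. For $k=1,2$ and $0<p<1$,
\begin{align*}
\nabla^ke_p(j)&=\int_0^1\big[w^k(1-w)^{j-1}-(pw)^k(1-pw)^{j-1}\big]\frac{dw}{\Lambda(w)}\\
&=\int_0^1\frac{w^k(1-w)^{j-1}}{\Lambda(w)}\,dw-\int_0^p\frac{w^k(1-w)^{j-1}}{p\,\Lambda(w/p)}\,dw.
\end{align*}
Both integrals are finite because $\Lambda(w)\ge w$. As $\Lambda$ is convex and $\Lambda(0)=0$, we have $p\,\Lambda(w/p)\ge\Lambda(w)$ for $w<p$. The difference is therefore positive. Thus $\nabla d>0$ and $\nabla^2d>0$, so $d$ is strictly decreasing and convex. Adding an independent summand does not reduce entropy, so $d\ge0$. Strict monotonicity then gives $d>0$. \hfill$\blacksquare$

\section{Proof of Lemma~\ref{lem:potential}}
\label{app:potential}

Since $\mu T<1$, we have $\kappa\ge1$. So $\beta$ is an average of increments $d(j)$ with $j>T$, and
\begin{equation}
\beta\le d(j)\qquad\text{for }1\le j\le T.
\label{eq:beta}
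\end{equation}
Concavity of $h$ gives $f\ge0$. By~\eqref{eq:beta} and~\eqref{eq:line},
\[
f(x)\le h(x)-\beta x\le h(T)-\beta T\le\alpha .
\]
Thus $0\le\varphi\le\alpha$. As before, write $b=u+s$ with $u$ a tick and $0\le s<T$. Because $f(0)=f(T)=0$, we have $\varphi(x)=f(u+T-x)$ for every integer $x\in[u,u+T]$.

\emph{Step 1:} We show that
\begin{equation}
F(a,b)+\varphi(b)-\varphi(a)\le g(b-a).
\label{eq:step1}
\end{equation}
If $a\ge u$, both sides equal $(b-a)h(T)/T$ by~\eqref{eq:F}. Suppose then that $a<u$.

For any integer $\ell\ge0$, the sequence $j\mapsto h(\ell+j)-h(j)$ has increments $d(\ell+j)-d(j)$. These are nondecreasing in $j$ because $d$ is convex. The sequence therefore lies below its chord on $[0,T]$, which means that
\begin{equation}
h(\ell+j)-f(j)\le\Big(1-\frac jT\Big)h(\ell)+\frac jT\,h(\ell+T),\qquad0\le j\le T.
\label{eq:chord}
\end{equation}
Taking $\ell$ to be a multiple of $T$ gives, for every integer $x\ge0$,
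\begin{equation}
h(x)\le g(x)+f(x\bmod T).
\label{eq:round}
\end{equation}
Now take $\ell=u-a$, so that $f(\ell\bmod T)=\varphi(a)$. Then
\begin{align*}
F(a,b)+\varphi(b)&\overset{(a)}{=}h(\ell+s)-f(s)\\
&\overset{(b)}{\le}\Big(1-\frac sT\Big)h(\ell)+\frac sT\,h(\ell+T)\\
&\overset{(c)}{\le}\Big(1-\frac sT\Big)g(\ell)+\frac sT\,g(\ell+T)+\varphi(a)\\
&\overset{(d)}{\le}g(\ell+s)+\varphi(a),
\end{align*}
where $(a)$ follows from~\eqref{eq:F} and~\eqref{eq:phi}, $(b)$ from~\eqref{eq:chord}, $(c)$ from~\eqref{eq:round}, and $(d)$ from the concavity of $g$. Since $\ell+s=b-a$, this proves~\eqref{eq:step1}.

\emph{Step 2:} Let $r=b-t$. If $F(t,b)\ge\beta r$, then~\eqref{eq:step1} and~\eqref{eq:line} give
\[
F(a,b)-F(t,b)+\varphi(b)-\varphi(a)\le\alpha+\beta(b-a)-\beta r=\alpha+\beta(t-a),
\]
which is~\eqref{eq:potential}.

\emph{Step 3:} Suppose instead that $F(t,b)<\beta r$. If $t\ge u$, then by~\eqref{eq:F} $F(t,b)$ is a sum of $r$ increments $d(j)$ with $j\le T$, which contradicts~\eqref{eq:beta}. So $t<u$, and
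\[
F(t,b)=\sum_{j=s+1}^{r}d(j)+\sum_{j=T-s+1}^{T}d(j).
\]
This is again a sum of $r$ increments, so one of them is below $\beta$. By~\eqref{eq:beta} it belongs to the first sum, and hence $d(r)<\beta$. Since $a\le t<u$, formula~\eqref{eq:F} now gives
\[
F(a,b)-F(t,b)=h(b-a)-h(r)=\sum_{j=r+1}^{b-a}d(j)\le\beta(t-a).
\]
As $\alpha+\varphi(a)-\varphi(b)\ge0$, inequality~\eqref{eq:potential} holds in this case too. \hfill$\blacksquare$

\end{document}
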